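# Sparsity Thresholds for Regularized Boosting with Irrelevant Features

Claude

*Autonomous unpublished manuscript*

**Abstract**

Xi et al. proved that $l_1$-regularized boosting and their algorithm AdaBoost+$L_1$ approach the maximum margin, and found in experiments that the latter is usually sparser than AdaBoost. We ask when such a margin guarantee can be accompanied by a sparsity guarantee. Let the label be the majority of $k$ uniform Boolean features, hidden among $N$ irrelevant ones, with $N$ superpolynomial in $k$. There is a sharp threshold $m^*$ for the number of examples $m$, asymptotic to $\sqrt{\pi/2}\,k^{5/2}\ln N$ for large $k$. Suppose $m/m^*\to\kappa$. If $\kappa>1$, then with high probability both methods eventually use exactly the $k$ relevant features. If $0<\kappa<1$ and $m\ge4\ln N$, they eventually use $\Omega(m/(\sqrt k\ln m))$ features, as does every maximum-margin classifier. For large fixed $k$, plain AdaBoost avoids all irrelevant features with about a quarter as many examples, and the constant $1/4$ is sharp. For $k=3$ and a suitable $N$ exponential in $m$, AdaBoost uses three weak classifiers forever, while AdaBoost+$L_1$ eventually uses $\Omega(m/\ln m)$.

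## 1 INTRODUCTION

Boosting builds a weighted vote from a large pool of weak classifiers. One would like the vote to have few members and a large margin. Xi et al. (2009) proposed obtaining both from $l_1$ regularization when the labels depend on a small unknown set of features. Building on Rosset et al. (2004), they bounded how quickly the margin approaches its maximum as the regularization is relaxed. They also introduced AdaBoost+$L_1$ and proved that it maximizes the margin. Their evidence for sparsity was experimental, and they left a quantitative analysis of the trade-off open.

In the worst case the trade-off is understood. Coming within $\varepsilon$ of the maximum margin on $m$ examples takes $\Theta(\varepsilon^{-2}\ln(m\varepsilon^2))$ weak classifiers, for $\varepsilon$ between a multiple of $m^{-1/2}$ and a constant (Klein & Young, 1999; Grønlund et al., 2019). These bounds do not say what happens when a small vote generates the labels.

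That question has mainly been studied for Gaussian features (Chinot et al., 2022; Liang & Sur, 2022). The closest work is by Stojanovic et al. (2022), who show that the prediction error of the maximum $l_1$-margin classifier does not adapt to a sparse target. With Gaussian features the target's own margin vanishes. With Boolean features it stays positive, so exact recovery becomes possible. For squared loss, Wainwright (2009) found the sharp support recovery threshold of the Lasso, and Vogt (2018) constructed problems on which the Lasso recovers a sparse vector and boosting does not. Our separation goes in the opposite direction.

Section 3 proves a general lower bound. Take any dataset with at most $m^2$ weak classifiers and add at least $m^{20}$ random ones. If the maximum margin is at most $3/4$, a vote that gives the random classifiers a fixed share of its weight can approach that margin only by using many of them.

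Section 4 applies this to a hidden majority of $k$ features. We locate the sample size at which margin maximization becomes sparse, including the leading constant, and show that the number of active classifiers jumps there.

Section 5 treats AdaBoost on the same data, for fixed $k$. There is a range of sample sizes in which AdaBoost never selects an irrelevant feature, while regularized boosting ends within a logarithmic factor of $m$ active classifiers. Thus the margin theorems of Xi et al. cannot be supplemented by a general guarantee of sparsity comparable to AdaBoost's.

## 2 PRELIMINARIES

Given examples $(x_i,y_i)$, $i=1,\dots,m$, we identify a weak classifier $h$ with the vector $(y_ih(x_i))_i\in\{\pm1\}^m$. Its *edge* under a distribution $d$ in the simplex $\Delta_m$ is $\langle d,h\rangle$. The pool $\mathcal H$ is a finite list closed under negation.

A *vote* is a nonzero vector $\alpha\ge0$ indexed by $\mathcal H$. A classifier $h$ is *active* if $\alpha_h>0$, and $s(\alpha)$ counts the active classifiers. The *margin* $\mu(\alpha)$ is the smallest entry of $\sum_h\alpha_hh/\|\alpha\|_1$. We assume that no classifier is active together with its negation. Cancelling such a pair cannot increase $s$ or decrease a positive margin. By the minimax theorem, the maximum margin, when positive, is

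$$\theta^*=\min_{d\in\Delta_m}\max_{h\in\mathcal H}\langle d,h\rangle .$$

A basic solution of the corresponding linear program attains it with at most $m$ active classifiers.

The exponential loss is $\mathcal L(\alpha)=\sum_i\exp(-\sum_h\alpha_hh_i)$. The *distribution of $\alpha$* is proportional to the terms of this sum. We consider three methods.

- The *regularized loss minimization problem* (RLMP) minimizes $\mathcal L$ subject to $\|\alpha\|_1\le r$. A solution is denoted $\alpha^{(r)}$.
- *AdaBoost+$L_1$* maintains a growing set $U_t$ and radii $r_t\to\infty$. Each round it adds to $U_t$ a classifier of edge at least $\theta^*$, then solves RLMP over $U_t$ with radius $r_t$. Our results hold for every such choice of classifiers and every value of its shrinkage parameter.
- *AdaBoost* (Freund & Schapire, 1997) starts at $\alpha_0=0$. In round $t$ it selects a classifier of largest edge $e_t$ under the distribution $d_t$ of $\alpha_t$, breaking ties arbitrarily. It adds $\eta_t=\operatorname{artanh}e_t$ to that coefficient.

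For $\theta^*>0$, Xi et al. (2009, Theorems 3 and 4) prove

$$\theta^*-\mu(\alpha^{(r)})\le\frac{\ln m}{r},\qquad\text{and}\qquad\mu(\alpha_t)\to\theta^*\ \text{ for AdaBoost+}L_1. \tag{1}$$

AdaBoost satisfies the standard bound

$$\mathcal L(\alpha_t)\le m\exp\Big(-\tfrac12\sum_{u<t}e_u^2\Big). \tag{2}$$

Throughout, $\xi$ is uniform on $\{\pm1\}^m$, and

$$D(x)=\tfrac{1+x}2\ln(1+x)+\tfrac{1-x}2\ln(1-x).$$

The ratio $D(x)/x^2$ extends to a positive continuous function on $[0,1]$, with value $1/2$ at $0$. For $0\le x\le1$, the Hoeffding and Chernoff bounds give

$$\Pr(\langle d,\xi\rangle\ge x)\le e^{-x^2/(2\|d\|_2^2)},\qquad \Pr(\langle d,\xi\rangle\ge x)\le e^{-nD(x/\lambda)}. \tag{3}$$

The second applies when $d$ has $n$ nonzero entries, each at most $\lambda/n$. Conversely, every attainable value $nx$ of $\xi_1+\dots+\xi_n$ has probability at least $e^{-nD(x)}/(n+1)$. We write "w.h.p." for "with probability tending to one as $m\to\infty$".

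## 3 MARGIN VERSUS SPARSITY

Let $\mathcal H$ consist of a fixed list $\mathcal H_0$ together with $2N$ *noise classifiers*, namely $N$ independent copies of $\xi$ and their negations. Let $w(\alpha)$ be the fraction of the weight of $\alpha$ on noise classifiers.

We need two lemmas. The first is an $\varepsilon$-net argument (Haussler & Welzl, 1987).

**Lemma 1.** *W.h.p., every open or closed halfspace that contains more than a fraction $m^2/N$ of $\{\pm1\}^m$ contains a noise classifier.*

*Proof.* Halfspaces cut out at most $2^{m^2}$ subsets of the cube (Cover, 1965). Each subset of the stated size is missed with probability at most $e^{-m^2}$. □

The second is a crude but uniform version of the estimate of Bahadur and Ranga Rao (1960). Estimates of this kind were applied to random sign polytopes by Dyer et al. (1992).

**Lemma 2.** *Let $m\ge4$, $d\in\Delta_m$ and $0<\tau<1$. There is $\gamma>0$ such that $\sum_id_i\tanh(\gamma d_i)=\tau+1/\gamma$ and*

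$$B:=\mathrm E\,e^{\gamma(\langle d,\xi\rangle-\tau)}\le m^8\Pr(\langle d,\xi\rangle>\tau).$$

*Proof.* The equation for $\gamma$ has a solution by the intermediate value theorem. Put $X=\gamma(\langle d,\xi\rangle-\tau)$, and let $Q$ have density $e^X/B$ with respect to the uniform law. Under $Q$ the coordinates are independent with means $\tanh(\gamma d_i)$. Hence $X$ has mean $1$ and variance $\sum_i(\gamma d_i)^2/\cosh^2(\gamma d_i)\le m/2$. Cantelli's inequality gives $Q(X>0)\ge1/m$ and $Q(X<2)\ge1/m$.

A coordinate with $\gamma d_i>2\ln m$ equals $-1$ with $Q$-probability at most $m^{-4}$. Draw $\xi',\xi''$ independently from $Q$. With probability at least $m^{-2}-2m^{-3}\ge m^{-2}/2$, they agree on all such coordinates and satisfy $X(\xi')>0$ and $X(\xi'')<2$.

Change $\xi'$ into $\xi''$ one coordinate at a time. On this event each change moves $X$ by at most $4\ln m$, so one of the $m+1$ vectors visited has $0<X\le4\ln m$. Each of these vectors has law $Q$. Therefore

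$$Q(0<X\le4\ln m)\ge\frac1{2m^2(m+1)}\ge m^{-4},$$

and $\Pr(X>0)=B\,\mathrm E_Q[e^{-X}\mathbf 1_{X>0}]\ge Bm^{-8}$. □

**Theorem 1.** *There is an absolute constant $c>0$ with the following property. Suppose $|\mathcal H_0|\le m^2$ and $N\ge m^{20}$. Then w.h.p., either $\theta^*>3/4$ or every vote with $\mu(\alpha)\ge0$ satisfies*

$$s(\alpha)\ \ge\ \frac{c\,w(\alpha)^2}{\theta^*(\theta^*-\mu(\alpha))+(\theta^*)^2\,\ln m/\ln N}.$$

A direct union bound over votes pays $\ln N$ for each active classifier, which is too much. We show that a nearly optimal vote draws most of its weight from classifiers that are exceptional under one fixed distribution. Such classifiers are rare, so they are much cheaper to enumerate.

*Proof.* **A reference distribution.** Consider the pairs $(d,\tau)\in\Delta_m\times[0,1]$ such that

$$\langle d,h\rangle\le\tau\ \text{ for all }h\in\mathcal H_0,\qquad\Pr(\langle d,\xi\rangle>\tau)\le m^2/N .$$

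They form a nonempty compact set. Fix a pair with least $\tau$. It does not depend on the noise classifiers. We have $\tau>0$, because $\Pr(\langle d,\xi\rangle>0)\ge1/4$.

On the event of Lemma 1, a minimax distribution paired with $\theta^*$ is feasible, so $\tau\le\theta^*$. We may therefore assume $\tau\le3/4$.

Take $\gamma$, $B$ and $Q$ from Lemma 2 and its proof. Then $e^{-\gamma\tau}\le B\le m^{10}/N$, so

$$\gamma\tau\ge\tfrac12\ln N. \tag{4}$$

For large $m$ this gives $\sum_id_i\tanh(\gamma d_i)\le1.05\tau$. By Markov's inequality, the set $L=\{i:\tanh(\gamma d_i)\le1.2\tau\}$ has $d(L)\ge1/8$. For $i\in L$ we have $\tanh(\gamma d_i)\le0.9$ and hence $d_i\le2\tau/\gamma$. In particular, $\gamma/\tau\le16m$.

**Anticoncentration.** Write $\|v\|_d=\sum_id_i|v_i|$. Let $\xi^1,\dots,\xi^g$ be independent with law $Q$, and fix $\beta\in\mathbb R^g$ and $v\in\mathbb R^m$. Put $Y=v+\sum_l\beta_l\xi^l$.

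For $i\in L$, the entry $Y_i$ has variance at least $0.19\|\beta\|_2^2$ and fourth central moment $O(\|\beta\|_2^4)$. The Paley–Zygmund inequality, applied to $Y_i^2$, gives an absolute $c_0>0$ with $\Pr(|Y_i|\ge c_0\|\beta\|_2)\ge c_0$. These events are independent, and $\sum_{i\in L}d_i^2\le2\tau/\gamma$. Apply Hoeffding's inequality to their $d$-weighted count, whose mean is at least $c_0/8$. With $c_1=c_0^2/256$ we obtain

$$\Pr\big(\|Y\|_d<c_1\|\beta\|_2\big)\le e^{-c_1\gamma/\tau}. \tag{5}$$

**Counting.** Define the *cost* of $h\in\mathcal H$ as

$$\phi(h)=\gamma(\tau-\langle d,h\rangle)+12\ln m .$$

Multiplying the uniform law by $e^{-\phi}$ gives the measure $Bm^{-12}Q$. The expected sum of $e^{-\phi(h)}$ over noise classifiers is thus $2NBm^{-12}\le2m^{-2}$. Costs on $\mathcal H_0$ are nonnegative by construction, so w.h.p. all costs are nonnegative.

A *word* is a sequence $h^1,\dots,h^T$ from $\mathcal H$ that contains no noise classifier together with its negation. Let $\beta$ list the relative frequencies in the word of its distinct noise classifiers. Call the word *flat* if

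$$\Big\|\frac1T\sum_qh^q-\tau\mathbf 1\Big\|_d<c_1\|\beta\|_2 .$$

Let $W_T$ be the sum, over flat words of length $T$, of $\prod e^{-\phi(h)}$, where the product runs over the distinct noise classifiers in the word.

A word is specified by a template, which gives each position a member of $\mathcal H_0$ or one of $T$ labels, and by an assignment of noise classifiers to the labels. For $T\le m^2$ there are at most $(2m^2)^T$ templates. By (5), a template with $g$ labels contributes at most

$$(2NBm^{-12})^ge^{-c_1\gamma/\tau}\le e^{-c_1\gamma/\tau}$$

to $\mathrm EW_T$. By Markov's inequality, $W_T\le m^{3T}e^{-c_1\gamma/\tau}$ for all $T\le m^2$, except with probability $\sum_{T\ge1}(2/m)^T=o(1)$. Thus, w.h.p., every flat word of length $T\le m^2$ satisfies

$$\sum_q\phi(h^q)+3T\ln m\ge c_1\gamma/\tau. \tag{6}$$

**From a vote to a word.** Fix a pool with all the properties above. Let $\|\alpha\|_1=1$, $\mu=\mu(\alpha)\ge0$, $w=w(\alpha)>0$ and $s=s(\alpha)$. Put

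$$u=\sum_h\alpha_hh,\qquad\varepsilon=(\tau-\mu)_++\frac{12\ln m}\gamma .$$

By (4), $\varepsilon\le3\tau$. Every entry of $u$ is at least $\mu$, so $\sum_h\alpha_h\phi(h)\le\gamma\varepsilon$. Nonnegativity of the costs gives $\langle d,u\rangle-\tau\le12\ln m/\gamma$. Hence

$$\|u-\tau\mathbf 1\|_d=\langle d,u\rangle-\tau+2\sum_id_i(\tau-u_i)_+\le2\varepsilon .$$

We now use Maurey's sampling argument (Pisier, 1981; Schapire et al., 1998). Let $K=(13/c_1)^2$, and draw $T=\lceil Ks/w^2\rceil$ classifiers independently from $\alpha$. By the Chebyshev and Markov inequalities, each of the following fails with probability at most $1/4$:

- at least $wT/2$ of the draws are noise classifiers;
- the average $u'$ of the draws satisfies $\|u'-u\|_d\le4/\sqrt T$;
- the total cost of the draws is at most $4T\gamma\varepsilon$.

Fix a word with all three properties. It has at most $s$ distinct members, so $\|\beta\|_2\ge w/(2\sqrt s)\ge\frac12\sqrt{K/T}$.

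We claim that $T\ge c_1/(5\tau\varepsilon)$. If $T>\varepsilon^{-2}$, this follows from $\varepsilon\le3\tau$. If $T>m^2$, it follows from $1/(\tau\varepsilon)\le\gamma/(12\tau)\le2m$. In the remaining case,

$$\|u'-\tau\mathbf 1\|_d\le6/\sqrt T<c_1\|\beta\|_2 .$$

The word is then flat, and (6) gives $5T\gamma\varepsilon\ge c_1\gamma/\tau$, proving the claim.

Since $T\le2Ks/w^2$, we conclude that $s\ge c_1w^2/(10K\tau\varepsilon)$. Finally, (4) and $\tau\le\theta^*$ give

$$\tau\varepsilon\le\theta^*(\theta^*-\mu)+24(\theta^*)^2\ln m/\ln N .\qquad□$$

Theorem 1 turns the convergence rate (1) into a lower bound on size. In its setting, if $\theta^*\le3/4$ and $r\ge(\ln m)/\theta^*$, then

$$s(\alpha^{(r)})\ge\frac{c\,w(\alpha^{(r)})^2}{2\ln m}\min\Big\{\frac r{\theta^*},\frac{\ln N}{(\theta^*)^2}\Big\}.$$

## 4 THE THRESHOLD FOR REGULARIZED BOOSTING

Let $k\ge3$ be odd. Draw the instances independently and uniformly from $\{\pm1\}^{k+N}$, and label each by the majority of its first $k$ coordinates. The weak classifiers are the coordinates and their negations. The first $k$ coordinates are *relevant*, and the *target* is the vote that weights them equally.

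Put $z_i=y_i(x_{i1},\dots,x_{ik})$ and $S_i=\sum_jz_{ij}$. The *pattern* $z_i$ is uniform among sign vectors with positive sum. The other $N$ coordinates give noise classifiers, independent of the patterns. Define

$$p=\Pr(S_i=1)=2^{1-k}\binom k{(k+1)/2},\qquad m^*=\frac{\ln N}{p\,D(1/k)} .$$

For $k=3$ we have $m^*\approx23.54\ln N$. As $k\to\infty$, $m^*\sim\sqrt{\pi/2}\,k^{5/2}\ln N$. From now on we assume

$$N\to\infty,\qquad\ln k=o(\ln N),\qquad m/m^*\to\kappa\in(0,\infty). \tag{7}$$

**Theorem 2.** *Assume (7).*

*(a) If $\kappa>1$, then w.h.p. $\theta^*=1/k$, and the target is the only maximum-margin vote up to scaling. The active classifiers of RLMP for all sufficiently large $r$, and of AdaBoost+$L_1$ in all sufficiently late rounds, are exactly the $k$ relevant ones.*

*(b) If $\kappa<1$ and $m\ge4\ln N$, there is $c=c(\kappa)>0$ such that w.h.p. $\theta^*\ge(1+c)/k$ and, for all $0\le\varepsilon\le c/k$,*

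$$\mu(\alpha)\ge\theta^*-\varepsilon\quad\Longrightarrow\quad s(\alpha)\ge c\min\Big\{\frac k\varepsilon,\ \frac m{\sqrt k\,\ln m}\Big\}.$$

*In particular, at least $cm/(\sqrt k\ln m)$ classifiers are active in every maximum-margin vote, in RLMP for all sufficiently large $r$, and in AdaBoost+$L_1$ in all sufficiently late rounds.*

The condition $m\ge4\ln N$ is automatic if $\kappa\ge1/5$ or $k\to\infty$.

Let $I=\{i:S_i=1\}$ be the examples decided by a single vote, and let $n=|I|$. Under (7) we have $\ln m=o(\ln N)$, and w.h.p.

$$nD(1/k)=(\kappa+o(1))\ln N,\qquad k^2/n\to0. \tag{8}$$

The proof rests on two lemmas about $I$. The first supplies a dual certificate, in the manner of Wainwright (2009).

**Lemma 3.** *W.h.p., the function $F(\delta)=\frac1n\sum_{i\in I}e^{-\langle\delta,z_i\rangle}$ is strictly convex on $\mathbf 1^\perp\subset\mathbb R^k$ and has a minimizer $\delta^\circ$ there. The distribution $d^\circ$ on $I$ proportional to $e^{-\langle\delta^\circ,z_i\rangle}$ has all entries $(1+o(1))/n$, and gives every relevant classifier edge exactly $1/k$.*

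*Proof.* Given $I$, the vectors $\tilde z_i=z_i-\mathbf 1/k$, $i\in I$, are independent and centered. They have squared norm at most $k$, and their covariance is $1+1/k$ times the identity on $\mathbf 1^\perp$. Their empirical second moment matrix has expected squared Frobenius error at most $k^2/n$. So w.h.p. its eigenvalues on $\mathbf 1^\perp$ are at least $1/2$, which gives strict convexity.

Let $\lambda=(k^2/n)^{1/4}\to0$. On the ball $\|\delta\|_2\le\lambda/\sqrt k$ we have $|\langle\delta,z_i\rangle|\le\lambda$, so the Hessian of $F$ is at least $1/6$ there. Also $\mathrm E\|\nabla F(0)\|_2^2\le k/n=\lambda^4/k$, so w.h.p. $\|\nabla F(0)\|_2<\lambda/(12\sqrt k)$. Then $F>F(0)$ on the boundary of the ball, and the minimizer lies inside. This proves the estimate on $d^\circ$.

Stationarity says that the $k$ relevant edges under $d^\circ$ are equal. Their sum is $\sum_id_i^\circ S_i=1$. □

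**Lemma 4.** *Let $\rho\in(1,3)$ be a constant with $\limsup\kappa D(\rho/k)/D(1/k)<1$. Then w.h.p., for every $d\in\Delta_m$, some noise classifier has edge at least $\rho\,d(I)/k$.*

*Proof.* Let $nv$ be the least attainable value of $\sum_{i\in I}\xi_i$ with $v\ge\rho/k$. Then $nD(v)=nD(\rho/k)+O(1)$. By (8), this value has probability at least $N^{-1+c}$ for some constant $c>0$.

Condition on this value. The average of $\sum_{i\in I}d_i\xi_i$ over the $n$ cyclic shifts of $(\xi_i)_{i\in I}$ is $v\,d(I)$. Hence this sum is at least $v\,d(I)$ with conditional probability at least $1/n$. Independently, the sum outside $I$ is nonnegative with probability at least $1/2$. Therefore

$$\Pr\big(\langle d,\xi\rangle\ge\rho\,d(I)/k\big)\ge N^{-1+c}/(2n)>m^2/N,$$

and Lemma 1 applies. □

*Proof.* (Of Theorem 2) (a) The distribution $d^\circ$ is independent of the noise. By (3) and (8), each noise classifier has edge at least $1/k$ under $d^\circ$ with probability at most $N^{-\kappa+o(1)}$. So w.h.p. every classifier other than the $k$ relevant ones has edge strictly below $1/k$.

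The target has margin $1/k$, so $\theta^*=1/k$. A normalized maximum-margin vote must use only relevant classifiers and must have margin exactly $1/k$ on every example in $I$. Its difference from the target lies in $\mathbf 1^\perp$ and is orthogonal to $z_i$ for all $i\in I$. Strict convexity of $F$ forces this difference to be zero.

For RLMP put $a=r/k$. As $r\to\infty$, the strictly convex functions $\delta\mapsto e^a\mathcal L(a\mathbf 1+\delta)/n$ on $\mathbf 1^\perp$ converge to $F$ locally uniformly. Their minimizers $\delta(r)$ therefore converge to $\delta^\circ$. For large $r$, the vector $a\mathbf 1+\delta(r)$ is positive and its distribution is close to $d^\circ$. Its relevant edges are equal, positive, and strictly larger than all other edges. By the first-order optimality condition and strict convexity, it is the unique solution of RLMP.

By (1), the normalized iterates of AdaBoost+$L_1$ converge to the target. So $U_t$ eventually contains all relevant classifiers, and for large $t$ the iterate equals $\alpha^{(r_t)}$.

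(b) Choose $\rho>1$, depending only on $\kappa$, so that Lemma 4 applies. For any $d$, the average relevant edge is $\sum_id_iS_i/k\ge(3-2d(I))/k$. Thus

$$\theta^*\ge\frac1k\min_{0\le x\le1}\max\{\rho x,\,3-2x\}=\frac{3\rho}{(\rho+2)k}=:\frac{1+2c'}k,\qquad c'>0 .$$

By (3) and (8), there is $C=C(\kappa)$ such that w.h.p. all noise edges under $d^\circ$ are at most $C/k$. Averaging the margins under $d^\circ$ gives

$$\mu(\alpha)\le\frac{1+Cw(\alpha)}k .$$

Hence $\theta^*\le(1+C)/k$, and every vote with margin at least $\theta^*-c'/k$ has $w(\alpha)\ge c'/C$.

Under the uniform distribution, the relevant edges have expectation $\mathrm ES_i/k\le k^{-1/2}<0.58$. Since $m\ge4\ln N$, Hoeffding's inequality shows that w.h.p. no edge under this distribution exceeds $3/4$. So $\theta^*\le3/4$.

Now apply Theorem 1, conditionally on the patterns. It gives

$$s(\alpha)=\Omega\big(\min\{k/\varepsilon,\ k^2\ln N/\ln m\}\big),$$

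and $k^2\ln N=\Theta(m/\sqrt k)$. The statements about the two algorithms follow from (1). □

Finding the relevant features takes far fewer examples. Their edges under the uniform distribution have expectation of order $k^{-1/2}$, so ranking the edges identifies them from $O(k\ln N)$ examples. Recovering them by maximizing the margin costs a further factor of order $k^{3/2}$.

The exponent $5/2$ is consistent with the Gaussian theory. Up to logarithms, the maximum margin there is of order $(m\sqrt k)^{-1/3}$ (Stojanovic et al., 2022), which equals $1/k$ at $m=k^{5/2}$.

## 5 COMPARISON WITH ADABOOST

We keep the model of Section 4, but now $k$ is fixed, so that $N$ is exponential in $m$. Say that AdaBoost *succeeds* if it selects only the $k$ relevant classifiers in its entire infinite run, and has zero test error in all rounds $t>2k^2\ln m$.

**Theorem 3.** *Assume (7) with $k$ fixed.*

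*(a) If $k=3$ and $\kappa\ge0.51$, then w.h.p. AdaBoost succeeds.*

*(b) If $\kappa>1/4$ and $k\ge k_0(\kappa)$, then w.h.p. AdaBoost succeeds.*

*(c) If $\kappa<1/4$ and $k\ge k_0(\kappa)$, then w.h.p. AdaBoost selects a noise classifier.*

A *restricted run* is a run of AdaBoost on the relevant classifiers and their negations alone. The set of restricted runs is determined by the patterns.

**Lemma 5.** *Suppose there is a constant $c>0$ such that, w.h.p., every round of every restricted run selects a relevant classifier and satisfies*

$$\frac{e_t^2}{2\|d_t\|_2^2}\ge(1+c)\ln N .$$

*Then w.h.p. AdaBoost succeeds.*

*Proof.* Condition on the patterns, and group the examples by pattern. Each $d_t$ is constant on groups. The edge of a noise classifier therefore depends only on its *type*, the list of its sums over the groups. There are at most $(m+1)^{2^k}=N^{o(1)}$ types.

Call a type bad if its edge is at least $e_t$ in some round $t$ of some restricted run. By (3), each bad type has probability at most $N^{-1-c}$. So w.h.p. no noise classifier has a bad type, and every run of AdaBoost is a restricted run.

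The average relevant edge is always at least $1/k$. By (2), the training error is zero for $t>2k^2\ln m$. W.h.p. every pattern occurs in the sample, so the test error is zero as well. □

*Proof.* (Of Theorem 3(a)) There are four groups, each of size $(1/4+o(1))m$. On group $G_0$ all three relevant classifiers are correct. On $G_j$, for $j=1,2,3$, only classifier $j$ errs.

In the first round, $e_0=1/2+o(1)$ and $\|d_0\|_2^2=1/m$. After classifier $j$ is selected, $G_j$ has weight exactly $1/2$. All relevant edges are then nonnegative, and the largest is some $e\ge1/2$. The classifier attaining it errs on a group of weight $(1-e)/2$. The two remaining groups have total weight $e/2$. Hence, for $t\ge1$,

$$\|d_t\|_2^2\le\frac{4+o(1)}m\cdot\frac{1+(1-e_t)^2+e_t^2}4\le\frac{(6+o(1))\,e_t^2}m,$$

where the last step uses $e_t\ge1/2$. Thus $e_t^2/(2\|d_t\|_2^2)\ge(1/12-o(1))m$ in every round. Since $0.51\times23.54>12$, Lemma 5 applies. □

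Parts (b) and (c) are proved in the appendix. Taking $k=3$ and $N=\lceil e^{m/16}\rceil$ gives $\kappa\approx0.68$, so Theorems 2(b) and 3(a) both apply. Together with (1), they give the following separation.

**Corollary 1.** *There are absolute constants $c,C>0$ such that, for $k=3$ and $N=\lceil e^{m/16}\rceil$, the following hold w.h.p.*

- *AdaBoost uses three weak classifiers in its entire run and reaches zero test error.*
- *Every solution of RLMP with $r\ge C\ln m$ has at least $c\min\{r,m\}/\ln m$ active classifiers.*
- *AdaBoost+$L_1$ has at least $cm/\ln m$ active classifiers in all sufficiently late rounds.*

It is known that AdaBoost can fail to maximize the margin (Rudin et al., 2004). Here that failure keeps it sparse, because any margin above $1/k$ has to come from noise classifiers.

## 6 CONCLUSION

For a hidden majority with $N$ superpolynomial in $k$, sparsity and maximum margin become compatible at $m^*=\ln N/(pD(1/k))$ examples. A constant factor below this threshold, and for fixed $k$, every maximum-margin vote has $\Omega(m/\ln m)$ members, provided $m\ge4\ln N$. Since $m$ members always suffice, this is optimal up to the logarithm. AdaBoost's own threshold approaches $m^*/4$ for large fixed $k$.

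Our lower bounds concern votes whose margin is near the maximum. They leave room for AdaBoost+$L_1$ to be sparse when stopped early, which is how Xi et al. evaluated it. We do not know whether the factor $\ln m$ can be removed, or whether Theorem 3 holds when $k$ grows polynomially with $m$.

## APPENDIX: ADABOOST FOR LARGE $k$

We prove Theorem 3(b) and (c). A factor of about two between small edges and the margin they guarantee is familiar from Rätsch and Warmuth (2005). We need a lower bound of about $2/k$ on the edge in every single round.

Constants in $O(\cdot)$ are absolute, and $k$ is fixed and sufficiently large. We work on the event, which holds w.h.p., that every pattern occurs $(1\pm k^{-3})2^{1-k}m$ times.

For $\alpha\in\mathbb R^k$, let $P_\alpha$ be the law on patterns proportional to $e^{-\langle\alpha,z\rangle}$. Write $S=\sum_jz_j$ and $\theta(a)=\mathrm E_{a\mathbf 1}S/k$. Then $\theta'(a)=-\operatorname{Var}_{a\mathbf 1}(S)/k$ and $\theta(0)=\Theta(k^{-1/2})$.

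Under $P_{a\mathbf 1}$, the variable $X=(S-1)/2$ has a log-concave law on the nonnegative integers. Hence $\Pr(X\ge i+j)\le\Pr(X\ge i)\Pr(X\ge j)$. Summing over $i,j\ge1$ gives $\mathrm E\binom X2\le(\mathrm EX)^2$, and so $\operatorname{Var}S\le(\mathrm ES)^2$. For $a\ge0$ we also have $\mathrm E_{a\mathbf 1}S^2\le\mathrm E_0S^2=k$. It follows that

$$0\le(1/\theta)'\le k\ \text{ on }\mathbb R,\qquad\frac1k\le\theta\le\frac1{\sqrt k}\ \text{ and }\ -\frac12\le\theta'\le0\ \text{ on }[0,\infty). \tag{9}$$

**Lemma 6.** *Let $\alpha\in\mathbb R^k$ have mean $a\ge0$ and range $\omega=\max_j\alpha_j-\min_j\alpha_j\le101\,\theta(a)$. Under its distribution $d$, relevant classifier $j$ has edge*

$$a+\theta(a)-\alpha_j+O(k^{-1/2})\,\theta(a).$$

*Moreover, $\|d\|_2^2\le(1+O(k^{-3}))\,e^{k\omega^2}/(pm)$.*

*Proof.* The edge is $g_j+O(k^{-3})$, where $g_j=\mathrm E_\alpha z_j$. We estimate first the average $\bar g$ of the $g_j$, and then their differences.

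Let $e^{f(q)}$ be the average of $\exp(2\sum_{j\in A}(\alpha_j-a))$ over sets $A$ of size $q$. By Newton's inequalities $f$ is concave, and $f(0)=f(k)=0$. By Hoeffding's lemma, $f(1)$ and $f(k-1)$ are at most $\omega^2/2$. Therefore

$$|f(q+1)-f(q)|\le\omega^2/2,\qquad0\le f(q)\le k\omega^2/4. \tag{10}$$

The law of $S$ under $P_\alpha$ is its law under $P_{a\mathbf 1}$ reweighted by $e^{f((k-S)/2)}$. By (10), it lies between the laws for the parameters $a\pm\omega^2/4$ in likelihood ratio order. Then (9) gives $|1/\bar g-1/\theta(a)|\le k\omega^2/4$, so $\bar g=(1+O(k^{-1/2}))\theta(a)$.

Exchanging coordinates $j$ and $l$ gives the identity

$$g_j-g_l=-2P_\alpha(z_j\ne z_l)\tanh(\alpha_j-\alpha_l).$$

The average of $P_\alpha(z_j\ne z_l)$ over pairs $j\ne l$ is $(k^2-\mathrm E_\alpha S^2)/(2k(k-1))$. This equals $1/2+O(k^{-1/2})$, because $\mathrm E_\alpha S^2\le k^2\bar g$. A transposition of coordinates changes probabilities by a factor of at most $e^{2\omega}$, so the same estimate holds for each pair. Thus $g_j-g_l=\alpha_l-\alpha_j+O(k^{-1/2}\omega)$. Averaging over $l$ proves the first claim.

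For the second, apply (10) to $\alpha$ and to $2\alpha$. Up to a factor $1+O(k^{-3})$, the quantity $m\|d\|_2^2$ equals

$$\frac{\mathrm E_0e^{-2\langle\alpha,z\rangle}}{(\mathrm E_0e^{-\langle\alpha,z\rangle})^2}\le e^{k\omega^2}\frac{\mathrm E_0e^{-2aS}}{(\mathrm E_0e^{-aS})^2}\le e^{k\omega^2}\frac{e^{-a}}{\mathrm E_0e^{-aS}}\le\frac{e^{k\omega^2}}p .\qquad□$$

In a restricted run, let $a_t$ and $\omega_t$ be the mean and range of $\alpha_t\in\mathbb R^k$. Put

$$\theta_t=\theta(a_t),\qquad b_t=a_t+\theta_t,\qquad\ell_{t,j}=b_t-\alpha_{t,j}.$$

The numbers $\ell_{t,j}$ average to $\theta_t$ over $j$. The next lemma shows that each round, up to small errors, raises the smallest coefficient to the level $b_t$.

**Lemma 7.** *There is $\epsilon=O(k^{-1/2})$ such that in every round of a restricted run:*

*(i) $-\epsilon\theta_t\le\ell_{t,j}\le100\,\theta_t$ for all $j$;*

*(ii) a relevant classifier $j_t$ is selected, and $e_t$, $\eta_t$, $\ell_{t,j_t}$ and $\max_j\ell_{t,j}$ differ by at most $\epsilon\theta_t$.*

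*Proof.* When $a_t\ge0$, Lemma 6 shows that (i) implies (ii) for a suitable $\epsilon=O(k^{-1/2})$. Indeed, the best relevant edge is at least $(1-O(k^{-1/2}))\theta_t$, while negated classifiers have edge at most $O(k^{-1/2})\theta_t$.

Statement (i) holds at time $0$. Assume both statements through time $t$. Up to time $t+1$, the coefficients, $a_u$ and $b_u$ are then nondecreasing, and $b$ grows no faster than $a$. A single round changes each of $a_u$, $b_u$ and $\theta_u$ by $O(\theta_u/k)$.

After round $t$, every coefficient is at most $b_t+\epsilon\theta_t$. The function $a+(1+\epsilon)\theta(a)$ is nondecreasing by (9). This gives the lower bound in (i) at time $t+1$.

Suppose the upper bound fails at $t+1$. Let $v$ be the least index such that $\max_j\ell_{u,j}>30\theta_u$ for all $v\le u\le t+1$. Then $v\ge1$ and $\max_j\ell_{v,j}\le31\theta_v$. We show by induction that

$$a_u\le a_v+2\theta_v\qquad(v\le u\le t+1). \tag{11}$$

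Wherever (11) holds, (9) gives $\theta_u\ge\theta_v/3$ and $b_u\le b_v+2\theta_v$.

Assume (11) through some $u\le t$. In each of the rounds $v,\dots,u$, the selected coordinate has $\ell\ge9\theta_v$. A coordinate already selected since time $v$ has $\ell\le(2+\epsilon)\theta_v$. So the selected coordinates are distinct. Each had $\ell_{v,j}\ge7\theta_v$, and its step is at most $\ell_{v,j}+(2+\epsilon)\theta_v\le1.3\,\ell_{v,j}$. The positive parts of the $\ell_{v,j}$ sum to at most $(1+\epsilon)k\theta_v$. Hence

$$a_{u+1}-a_v\le1.3(1+\epsilon)\theta_v\le2\theta_v,$$

which proves (11).

It follows that $\max_j\ell_{t+1,j}\le33\theta_v\le99\,\theta_{t+1}$, a contradiction. □

**Lemma 8.** *In every round of a restricted run, $e_t\ge2/k-O(k^{-7/6})$.*

*Proof.* If $\theta_t\ge3/k$, this follows from Lemma 7. Otherwise put $J=\lceil k^{1/3}\rceil$ and $\zeta=k^{-3/2}$.

By (9) and Lemma 7, $\theta_u^{-2}$ grows by $O(1)$ per round. It starts at $O(k)$ and exceeds $k^2/9$ at time $t$, so $t=\Omega(k^2)$. Throughout the window $t-(J+1)k\le u\le t$ we therefore have

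$$\theta_u=\theta_t+O(J/k^2)=\theta_t+O(\zeta),\qquad\eta_u=O(1/k).$$

In this window, up to errors $O(\zeta)$, each round moves a smallest coefficient to $b_u$. Also

$$b_u-b_{u-i}=\frac1k\sum_{q=1}^i\eta_{u-q}+O(\zeta).$$

We derive two inequalities, valid for $t-Jk\le u\le t$.

First, some coordinate is untouched in the $k-1$ rounds before $u$. By Lemma 7(i), its value is at most $b_{u-k+1}+O(\zeta)$. Hence

$$\eta_u\ge\frac1k\sum_{q=1}^k\eta_{u-q}-O(\zeta). \tag{12}$$

Second, for $1\le i\le k$, the $i$-th largest coefficient at time $u$ is at least $b_{u-i}-O(\zeta)$. This is immediate if the last $i$ selected coordinates are distinct. Otherwise one of them was selected twice. At its second selection it was at least $b_{u-i}-O(\zeta)$ and within $O(\zeta)$ of the minimum, so all coefficients satisfy the bound.

Averaging over $i$ gives

$$\frac1k\le b_u-a_u\le\frac1k\sum_{i=1}^k(b_u-b_{u-i})+O(\zeta)=\frac1{k^2}\sum_{q=1}^k(k+1-q)\,\eta_{u-q}+O(\zeta).$$

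Let $Y$ take the value $q\in\{1,\dots,k\}$ with probability proportional to $k+1-q$. The last inequality implies

$$\mathrm E\,\eta_{u-Y}\ge2/k-O(\zeta). \tag{13}$$

Let $R$ be a sum of $J$ independent uniform variables on $\{1,\dots,k\}$, independent of $Y$. Iterating (12) gives $\eta_t\ge\mathrm E\,\eta_{t-R}-O(J\zeta)$. The law of $R$ is unimodal, with largest atom $O(1/(k\sqrt J))$ (Mattner & Roos, 2008). So $R$ and $R+Y$ are within total variation distance $O(J^{-1/2})$. By (13),

$$\eta_t\ge\frac2k-O\Big(J\zeta+\frac1{k\sqrt J}\Big)=\frac2k-O(k^{-7/6}).$$

Finally, $e_t=\eta_t+O(\zeta)$. □

*Proof.* (Of Theorem 3(b)) We claim that in every round of a restricted run,

$$e_t^2\,e^{-k\omega_t^2}\ge\big(4-O(k^{-1/6})\big)/k^2 .$$

If $\theta_t\le k^{-3/4}$, then $k\omega_t^2=O(k^{-1/2})$, and Lemma 8 gives the claim. Otherwise $e_t^2\ge k^{-3/2}/2$ and $k\omega_t^2=O(1)$, which gives it for large $k$. By Lemma 6,

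$$\frac{e_t^2}{2\|d_t\|_2^2}\ge\big(4-O(k^{-1/6})\big)\frac{pm}{2k^2}=\big(4-O(k^{-1/6})\big)(\kappa+o(1))\ln N .$$

For $\kappa>1/4$ and large $k$, Lemma 5 applies. □

*Proof.* (Of Theorem 3(c)) In a restricted run, $a_t\to\infty$ while $\omega_t$ stays bounded. Thus $d_t(I)\to1$. Any one example in $I$ gives $\ln\mathcal L(\alpha_t)\ge-a_t-k\omega_t$. Comparing with (2), the partial sums of $e_u^2/2-\eta_u/k$ are bounded above. Since $\eta_u=(1+O(1/k))e_u$, it follows that

$$\liminf_{t\to\infty}e_t\le(2+O(1/k))/k .$$

Choose $\rho$ with $2<\rho<\min\{3,\kappa^{-1/2}\}$. For large $k$, Lemma 4 applies. In some round of every restricted run, it supplies a noise classifier with edge at least $\rho\,d_t(I)/k>e_t$. So no restricted run is a run of AdaBoost on the full pool. □

## References

Bahadur, R. R., & Ranga Rao, R. (1960). On deviations of the sample mean. *Annals of Mathematical Statistics*, 31.

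Chinot, G., Kuchelmeister, F., Löffler, M., & van de Geer, S. (2022). AdaBoost and robust one-bit compressed sensing. arXiv:2105.02083.

Cover, T. M. (1965). Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. *IEEE Trans. Electronic Computers*, 14.

Dyer, M. E., Füredi, Z., & McDiarmid, C. (1992). Volumes spanned by random points in the hypercube. *Random Structures & Algorithms*, 3.

Freund, Y., & Schapire, R. E. (1997). A decision-theoretic generalization of on-line learning and an application to boosting. *J. Computer and System Sciences*, 55.

Grønlund, A., Larsen, K. G., & Mathiasen, A. (2019). Optimal minimal margin maximization with boosting. In *ICML*. arXiv:1901.10789.

Haussler, D., & Welzl, E. (1987). ε-nets and simplex range queries. *Discrete & Computational Geometry*, 2.

Klein, P., & Young, N. E. (1999). On the number of iterations for Dantzig-Wolfe optimization and packing-covering approximation algorithms. In *IPCO*.

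Liang, T., & Sur, P. (2022). A precise high-dimensional asymptotic theory for boosting and minimum-ℓ1-norm interpolated classifiers. *Annals of Statistics*, 50.

Mattner, L., & Roos, B. (2008). Maximal probabilities of convolution powers of discrete uniform distributions. *Statistics & Probability Letters*, 78.

Pisier, G. (1981). Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, École Polytechnique.

Rätsch, G., & Warmuth, M. K. (2005). Efficient margin maximizing with boosting. *J. Machine Learning Research*, 6.

Rosset, S., Zhu, J., & Hastie, T. (2004). Margin maximizing loss functions. In *Advances in Neural Information Processing Systems 16*.

Rudin, C., Daubechies, I., & Schapire, R. E. (2004). The dynamics of AdaBoost: Cyclic behavior and convergence of margins. *J. Machine Learning Research*, 5.

Schapire, R. E., Freund, Y., Bartlett, P., & Lee, W. S. (1998). Boosting the margin: A new explanation for the effectiveness of voting methods. *Annals of Statistics*, 26.

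Stojanovic, S., Donhauser, K., & Yang, F. (2022). Tight bounds for maximum ℓ1-margin classifiers. arXiv:2212.03783.

Vogt, M. (2018). On the differences between L2-Boosting and the Lasso. arXiv:1812.05421.

Wainwright, M. J. (2009). Sharp thresholds for high-dimensional and noisy sparsity recovery using ℓ1-constrained quadratic programming (Lasso). *IEEE Trans. Information Theory*, 55.

Xi, Y. T., Xiang, Z. J., Ramadge, P. J., & Schapire, R. E. (2009). Speed and sparsity of regularized boosting. In *AISTATS*.
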